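# Semi-supervised Concordance Learning: A Corrected Limit Theorem and a Proof by Bounded Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Concordance-assisted learning estimates a treatment regime by ranking subjects along a linear index. Peng, Zhou and Lu (2026) extend it to partly labeled data by kernel imputation, and their main theorem asserts consistency and asymptotic normality of two estimators. We show that its covariance formulas fail in an example satisfying all its conditions, so the theorem cannot be proved as printed. We prove the consistency assertions under one added regularity condition. We prove corrected normality assertions under further smoothness, moment and bandwidth assumptions. The proof uses no U-process theory: one bounded-differences argument handles the ranks, the random kernel denominator and the overlap between samples together. Under these conditions, imputation brings no first-order efficiency gain in monotonic index models.

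*Keywords:* Optimal treatment regime; Rank estimation; Nonparametric imputation; McDiarmid's inequality

## 1 Introduction

An individualized treatment rule chooses a treatment from a patient's covariates. In medical records, covariates and treatments are often known for many patients, whereas validated outcomes are known for few. Semi-supervised (SS) methods try to use both kinds of record. Kernel imputation has served this purpose in linear regression (Chakrabortty and Cai, 2018) and in two-sample comparisons (Xu and Tan, 2026).

Fan et al. (2017) introduced concordance-assisted learning (CAL), a relative of the rank estimators of Han (1987) and Cavanagh and Sherman (1998). Peng, Zhou and Lu (2026), henceforth PZL, combine CAL with imputation along the candidate index. Their Theorem 5.1 is the subject of this paper.

The established analysis of rank estimators uses Hoeffding's decomposition and maximal inequalities for degenerate U-processes (Sherman, 1993, 1994). Expanding a kernel denominator adds U-processes of higher order whose kernels change with the sample size. PZL describe their proof as resting on empirical process and U-statistic theory. Their supplement was not available to us, so our comparison is with this general route.

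We instead view the criterion as a functional of two empirical measures, in the manner of von Mises (1947). Its first derivatives are nearly constant on a convex set that contains these measures with high probability. McDiarmid's (1989) inequality then controls the whole nonlinear remainder. The device for applying that inequality on a high-probability set is taken from Combes (2015). The form of the imputation correction is familiar from Newey (1994), and the final maximization argument is Sherman's (1993).

Our result falls short of the printed theorem in two respects. The covariances are different, as they must be. We also add Conditions 8 and 9 below, and we do not claim that they are necessary for the corrected statement.

Sections 2 and 3 set out the problem and the estimators. Section 4 gives the conditions and the theorem, Section 5 the counterexample, and Section 6 a discussion. The proofs follow in the supplementary material.

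## 2 Methodology

### 2.1 Data representation

The labeled sample $\mathcal L$ consists of $Z_i=(X_i,Y_i,A_i)$, $i\le n$, with covariates $X_i\in\mathbb R^p$, $p\ge2$, outcome $Y_i$ and treatment $A_i\in\{0,1\}$. The sample $\mathcal U$ contains $N\ge n$ further subjects without outcomes. Subjects are independent and identically distributed, and $\sqrt{n/N}\to\rho$. We write $P$ for the population law, $P_n$ for the empirical law of $\mathcal L$, and $Pv=\int v\,dP$.

Let $\pi(x)=P(A=1\mid X=x)$ and $D(x)=E(Y\mid X=x,A=1)-E(Y\mid X=x,A=0)$. For a working baseline model $\nu(x,\theta)$, put
$$
\psi(Z,\theta)=\frac{\{Y-\nu(X,\theta)\}\{A-\pi(X)\}}{\pi(X)\{1-\pi(X)\}}.
$$
Then $E\{\psi(Z,\theta)\mid X\}=D(X)$ for every $\theta$. Given an estimator $\hat\theta$ with limit $\theta^*$, write $\hat\psi=\psi(Z,\hat\theta)$, $\psi=\psi(Z,\theta^*)$ and $\varepsilon=\psi-D(X)$.

### 2.2 Concordance-assisted learning

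For a unit vector $\beta$ and covariate values $x,z$, define
$$
\sigma(x,z)=\operatorname{sgn}\beta^\top(x-z),\quad \phi(x)=E\sigma(x,X),\quad m(x)=E\{D(X)\mid\beta^\top X=\beta^\top x\}.
$$
We usually suppress the dependence on $\beta$. The target $\beta^*$ maximizes
$$
C(\beta)=E[\{D(X_1)-D(X_2)\}I(\beta^\top X_1>\beta^\top X_2)]=P(D\phi)=P(m\phi).
$$
Let $\mathcal Rv(x)=E[\{v(x)-v(X)\}\sigma(x,X)]$, and set $\varrho=\mathcal RD$, $\tilde\varrho=\mathcal Rm$ and $\mathcal W=\psi-m$. Conditioning on the index gives
$$
\tilde\varrho=\varrho+(m-D)\phi,\qquad \tilde\varrho+\mathcal W\phi=\varrho+\varepsilon\phi,\qquad P\varrho=P\tilde\varrho=2C,\qquad P(\mathcal W\phi)=0.\tag{1}
$$

## 3 Semi-supervised learning with known propensity score

With $K_h(u)=K(u/h)/h$ and trimming level $w_n$, PZL impute
$$
\hat m(x)=\frac{P_n[K_h\{\beta^\top(X-x)\}\hat\psi]}{\max\{\hat f(x),w_n\}},\qquad \hat f(x)=P_nK_h\{\beta^\top(X-x)\}.
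$$
For a sample $\mathcal I$ of size $M$, let
$$
U_{\mathcal I}(v)=\frac1{M(M-1)}\sum_{i\ne j\in\mathcal I}(v_i-v_j)I(\beta^\top X_i>\beta^\top X_j).
$$
For $\lambda\in[0,1]$, the estimator $\hat\beta_\lambda$ maximizes $\lambda U_{\mathcal L}(\hat\psi)+(1-\lambda)U_{\mathcal U}(\hat m)$ over the unit sphere. The pool estimator $\hat\beta_{pl}$ maximizes $U_{\mathcal L\cup\mathcal U}(\hat m)$. Maximization within $o(1/n)$ suffices.

Let $Q$ be the empirical law of $\mathcal I$, and write $\phi_\tau(x)=\int\sigma(x,z)\,d\tau(z)$ for a measure $\tau$. Each of the three statistics satisfies
$$
(1-M^{-1})U=P_n(\hat\psi\,\omega).\tag{2}
$$
Here $\omega=\phi_{P_n}$ for the labeled statistic, and for the two imputed statistics
$$
\omega(z)=\int\frac{K_h\{\beta^\top(z-x)\}\,\phi_Q(x)}{\max\{\hat f(x),w_n\}}\,dQ(x).
$$
In all cases $\omega$ depends only on the covariates.

## 4 Properties of the estimators

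Let $t\mapsto\beta(t)$ be a smooth chart of the sphere with $\beta(0)=\beta^*$ and orthonormal Jacobian at $0$. The symbol $\nabla$ denotes differentiation in $t$, and limit laws are expressed in these coordinates. Conditions 1–6 restate those of PZL.

**Condition 1.** (a) $K$ is a symmetric probability density with Lipschitz second derivative, and $\int K^2$ and $\int u^2K$ are finite. Also $nh\to\infty$ and $nh^4\to0$. (b) $X$ has a finite moment of some order above four.

**Condition 2.** $\pi$ is known and $0<\pi<1$.

**Condition 3.** $\hat\theta\to\theta^*$ almost surely, and $\hat\theta-\theta^*=O_p(n^{-1/2})$.

**Condition 4.** $\beta^*$ is the only maximizer of $C$.

**Condition 5.** (a) No proper linear subspace supports $X$. (b) Each $\beta^\top X$ has a density $f_\beta$ that is continuous and positive inside its support and tends to zero at the boundary. With $c_n=h^2+\{\log h^{-1}/(nh)\}^{1/2}$, there are $w_n\downarrow0$ and $\epsilon_n\asymp c_n$ such that $\epsilon_n/w_n\to0$, $c_n^2/w_n^2=o(n^{-1/2})$, $\sqrt n\,w_n^2\to\infty$ and
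$$
\sup_\beta E[\{1+|m(X)|\}I\{f_\beta(\beta^\top X)\le w_n+\epsilon_n\}]=o(n^{-1/2}).
$$
(c) $D$ and $\psi$ are square integrable.

**Condition 6.** (a) $\varrho$ is twice differentiable in $\beta$. (b) Its Hessian is Lipschitz in $\beta$ with an integrable constant. (c) At $\beta^*$, $E|\nabla\varrho|^2$ and $E|\nabla^2\varrho|$ are finite, and $V=\frac12E\nabla^2\varrho$ is negative definite. (d) Near $\beta^*$, $\mathcal W\phi$ has a second-order expansion with integrable envelope and may be differentiated under the expectation. Its gradient at $\beta^*$ is square integrable.

Condition 7 of PZL concerns the treatment threshold and plays no part here. We add the following.

**Condition 8.** $X$ has a Lebesgue density, $K(0)>0$, and $\nu(x,\cdot)$ is differentiable at $\theta^*$. Near $\theta^*$, $|\psi(Z,\theta)-\psi|\le L(Z)|\theta-\theta^*|$ with $EL^2<\infty$.

**Condition 9.** (a) $K$ vanishes outside $[-1,1]$, and $E(\psi^4\mid X)$ is bounded. (b) For some $\gamma\in(0,1)$ and all small $t$, a standardized index $y=(\beta^\top X-s_t)/R_t$ has density $g(y)=(1-y^2)^\gamma\tilde g(t,y)$ on $[-1,1]$. The functions $s_t$, $R_t>0$, $\tilde g>0$ and $m$ are $C^3$ in $(t,y)$, up to $y=\pm1$. (c) $nh^{3+\gamma}/\log^2n\to\infty$.

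The steep edges in Condition 9(b) are chosen to be compatible with Condition 5(b), which excludes every Lipschitz index density. Indeed, such a density has $P\{f_\beta(\beta^\top X)\le w\}\gtrsim w^2$ for small $w$, which conflicts with $\sqrt n\,w_n^2\to\infty$.

At $\beta^*$, define $\tilde A_k=\nabla\tilde\varrho(X_k)$ and $q_k=\nabla(\mathcal W\phi)(Z_k)$. Put $\tilde\Delta=E\tilde A_k\tilde A_k^\top$, $\Delta_2=Eq_kq_k^\top$ and $\tilde\Gamma=E\tilde A_kq_k^\top$.

**Theorem 4.1.** *Conditions 1–5 and 8 imply (a) and (c) below. Together with Conditions 6 and 9, they imply (b) and (d).*

*(a) $\hat\beta_\lambda\to\beta^*$ almost surely;*

*(b) $\sqrt n(\hat\beta_\lambda-\beta^*)\to N(0,V^{-1}\tilde\Omega_\lambda V^{-1})$ in distribution;*

*(c) $\hat\beta_{pl}\to\beta^*$ almost surely;*

*(d) $\sqrt n(\hat\beta_{pl}-\beta^*)\to N(0,V^{-1}\tilde\Omega_{pl}V^{-1})$ in distribution.*

*Here*
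$$
\begin{aligned}
\tilde\Omega_\lambda&=\{\lambda^2+(1-\lambda)^2\rho^2\}\tilde\Delta+\Delta_2+\lambda(\tilde\Gamma+\tilde\Gamma^\top),\\
\tilde\Omega_{pl}&=\Delta_2+\frac{\rho^2}{1+\rho^2}(\tilde\Delta+\tilde\Gamma+\tilde\Gamma^\top).
\end{aligned}
$$

PZL use $A_k=\nabla\varrho(X_k)$, $\Delta=EA_kA_k^\top$ and $\Gamma=EA_kq_k^\top$, and state instead
$$
\begin{aligned}
\Omega_\lambda&=\{\lambda^2+(1-\lambda)^2\rho^2\}\Delta+(1-\lambda)^2\Delta_2+\lambda(1-\lambda)(\Gamma+\Gamma^\top),\\
\Omega_{pl}&=\Delta_2+\frac{\rho^2}{1+\rho^2}(\Delta+\Gamma+\Gamma^\top).
\end{aligned}\tag{3}
$$
These formulas would hold if every rank statistic had score $A_k$. However, the labeled score also contains the outcome noise $\varepsilon\nabla\phi$, and the imputed score contains the variation of $m$ with $\beta$. For the pool estimator with $\rho=0$, the two statements agree.

## 5 Monotonic index models and a counterexample

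Suppose that $D(x)$ is a nondecreasing function of $\beta^{*\top}x$. Then $\varrho(x)\le E|D(x)-D(X)|$ with equality at $\beta^*$, so $A_k=0$. By (1), $q+\lambda\tilde A=\varepsilon\nabla\phi-(1-\lambda)\tilde A$, and the two terms on the right are uncorrelated. With $\Xi=\operatorname{Var}(\varepsilon\nabla\phi)$, we obtain
$$
\tilde\Omega_\lambda=\Xi+(1-\lambda)^2(1+\rho^2)\tilde\Delta,\qquad \tilde\Omega_{pl}=\Xi+\frac{\tilde\Delta}{1+\rho^2}.\tag{4}
$$
The supervised choice $\lambda=1$ is therefore the best in this family. In contrast, (3) gives
$$
\Omega_\lambda=(1-\lambda)^2(\Xi+\tilde\Delta),\qquad\Omega_{pl}=\Xi+\tilde\Delta.\tag{5}
$$
In particular, (5) assigns zero variance to the supervised estimator, however noisy the outcomes are.

**Proposition 5.1.** *Let $X$ have density proportional to $(1-|x|^2)^{-2/5}$ on the open unit disc. Let $Y=AX^{(1)}+e$, where $X$, $A\sim\mathrm{Bernoulli}(1/2)$ and $e\sim N(0,1)$ are independent. Take $\nu\equiv0$, $\hat\theta=\theta^*$, $K(u)\propto(1-u^2)_+^3$, $h=n^{-3/10}$ and $w_n=n^{-1/15}$. Then Conditions 1–6, 8 and 9 hold. Part (b) of PZL's Theorem 5.1 fails unless $\lambda=\rho=0$, and part (d) fails whenever $\rho>0$.*

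## 6 Discussion

The proof needs only the first derivatives of the criterion with respect to its two measures. This is why the labeled, unlabeled and pooled statistics can share one argument. We leave open how far Conditions 8 and 9 can be weakened, and we do not treat the doubly robust estimators.

Equation (4) concerns maximizers under the conditions above. The simulations of PZL use an alternating algorithm and Gaussian covariates, which Condition 5(b) excludes. Our theorem says nothing about the gains reported there.

## Supplementary material

Throughout, $\ell=(\log n/n)^{1/2}$. Implied constants do not depend on $n$, $N$, $\beta$ or the covariate values.

### S1 Proof of Theorem 4.1(a) and (c)

Conditions 1(a) and 5(b) give $\ell/(hw_n)\to0$. Also $\int|K'|<\infty$. To see this, integrate the Taylor bound $|K'(u)|\le\{K(u+s)+K(u-s)\}/(2s)+O(s^2)$ with $s=1/(2+|u|)$.

For bounded $\xi(Z)$, the Vapnik–Chervonenkis inequality (Pollard, 1984, Chapter II) states that
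$$
\Pr\Big\{\sup_{\beta,s}|(P_n-P)\xi I(\beta^\top X\le s)|>u\Big\}\le c_1n^{c_2}e^{-c_3nu^2}.
$$
Borel–Cantelli and integration by parts therefore give, almost surely and uniformly in $\beta$ and $v$,
$$
|(P_n-P)\xi v(\beta^\top X)|\lesssim\ell\,\{\sup|v|+\mathrm{TV}(v)\},\tag{S1}
$$
where TV denotes total variation. The same holds for $Q$ with $\xi=1$.

The weights $\omega$ are bounded, by the covering argument of Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Choose $c,u_0>0$ with $K\ge c$ on $[-u_0,u_0]$, and cut the line into intervals $J$ of length $u_0h$. By (S1), $\hat f$ is within $o(w_n)$ of the kernel density estimate based on $Q$. Hence $\max\{\hat f(x),w_n\}\ge c\,Q(\beta^\top X\in J)/(2h)$ when $\beta^\top x\in J$, and
$$
|\omega(z)|\le\frac2c\sum_J\sup_{s\in J}K\Big(\frac{\beta^\top z-s}h\Big)\le\frac2c\Big(\frac1{u_0}+\int|K'|\Big).
$$

Now $P_n|\hat\psi-\psi|\to0$ almost surely, and $\psi$ is an $L^1$ limit of bounded variables. By (2), each $U$ converges uniformly to $C$ provided that $P_n(\xi\omega)\to P(\xi\phi)$ uniformly whenever $|\xi|\le1$. For the labeled statistic this follows from (S1).

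For an imputed statistic, compute $\hat m$ from $\xi$. Let $G(s)=E(\xi\mid\beta^\top X=s)f_\beta(s)$, $\bar f=K_h*f_\beta$ and $v=(K_h*G)/\max(\bar f,w_n)$. Then $|v|\le1$ and $\mathrm{TV}(v)\lesssim1/(hw_n)$. By (S1), $\hat m$ is uniformly within $O\{\ell/(hw_n)\}$ of $v$, and
$$
P_n(\xi\omega)=Q(\hat m\phi_Q)=P\{v(\beta^\top X)\phi\}+O\{\ell/(hw_n)\}.
$$
The leading term differs from $P(\xi\phi)$ by at most
$$
\int|vf_\beta-G|\le\int|\bar f-f_\beta|+\int|K_h*G-G|+\int\bar f\,I(\bar f<w_n).
$$
Both $f_\beta$ and $G$ are marginals of fixed functions in $L^1(\mathbb R^p)$, so continuity of translation makes the first two integrals vanish uniformly in $\beta$. The third vanishes uniformly by tightness. Since $C$ is continuous with a unique maximizer on a compact set, (a) and (c) follow. ∎

### S2 Three lemmas

Assume Conditions 6 and 9 from now on, and restrict $t$ to a small closed ball. Covariates range over the interior of the convex hull of their support. This set is bounded, has probability one, and satisfies $|y|<1$. The function $D$ is bounded.

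Put $H=h^{-1-\gamma}$ and $\eta=\ell\sqrt H$. Then
$$
\eta\sqrt{\log n}=o(h),\qquad n^{-1/3}\lesssim h=o(n^{-1/4}),\qquad w_n=o(h^\gamma).\tag{S2}
$$
The last relation holds because Conditions 5(b) and 9 give $w_n^{1+1/\gamma}=o(n^{-1/2})=o(h^{1+\gamma})$.

Call an event *likely* if its probability is $1-O(n^{-3p})$. We use two classical inequalities.

* **Bernstein.** Consider at least $n$ independent centered variables, bounded by $b$ and with average variance at most $v$. For any fixed $a$, their average is $O(\ell\sqrt v+\ell^2b)$ outside an event of probability $2n^{-a}$.
* **McDiarmid.** Suppose a function of independent variables changes by at most $c_i$ when the $i$th variable changes. Then it deviates from its mean by more than $u$ with probability at most $2\exp(-2u^2/\sum c_i^2)$.

A functional $G(\mu,\tau)$ of two measures has *derivatives* $I_1,I_2$ if its derivative along a segment with direction $(\dot\mu,\dot\tau)$ is $\int I_1\,d\dot\mu+\int I_2\,d\dot\tau$.

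**Lemma S1.** *Let $\mathcal K$ be a convex set of covariate laws such that $P_n,Q\in\mathcal K$ is likely. Let $|G|\lesssim1$, and suppose that on $\mathcal K^2$ its derivatives are bounded by $\epsilon\le1$. Then it is likely that*
$$
|G(P_n,Q)-EG(P_n,Q)|\lesssim\epsilon\ell+n^{-3p}.
$$

*Proof.* Put $c_i=2\epsilon\{I(i\in\mathcal L)/n+I(i\in\mathcal I)/M\}$, so that $\sum c_i\le4\epsilon$ and $\sum c_i^2\le16\epsilon^2/n$. Call a covariate sample good if $P_n,Q\in\mathcal K$. Integrating along the segment between two good samples gives $|G(\mathbf x)-G(\mathbf z)|\le\sum c_iI(x_i\ne z_i)$. The extension of McShane (1934),
$$
\tilde G(\mathbf x)=\inf_{\mathbf z\text{ good}}\Big\{G(\mathbf z)+\sum c_iI(x_i\ne z_i)\Big\},
$$
is therefore equal to $G$ on good samples. It is bounded, universally measurable, and has differences at most $c_i$ everywhere. Apply McDiarmid's inequality to $\tilde G$, and note that $E\tilde G-EG=O(n^{-3p})$. ∎

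The next lemma is deterministic. Let $d=1-|y|+h$, and define
$$
k(x,z)=\frac{K_h\{\beta^\top(z-x)\}}{E\hat f(x)},\quad\bar m(x)=E\{k(x,X)D(X)\},\quad\mathcal Sv(z)=E\{k(X,z)v(X)\}.
$$
For any quantity $v$ depending on $t$, write $\delta v=v_t-v_0$.

**Lemma S2.**

*(i) $m$, $\phi$ and $\tilde\varrho$ have bounded continuous derivatives in $t$ up to order two.*

*(ii) $E\hat f\asymp d^\gamma$ and $|k|+h|\nabla k|\lesssim h^{-1}d(x)^{-\gamma}I\{|\beta^\top(z-x)|\le h\}$.*

*(iii) $|\nabla\bar m|\lesssim1$ and $|\nabla P\{(\bar m-m)\phi\}|\lesssim h^2$.*

*(iv) If $\zeta$ is $\mathcal S\phi-\phi$, $\mathcal S(\bar m\phi)-m\phi$ or $\mathcal R\bar m-\tilde\varrho$, then $|\delta\zeta|\lesssim|t|h^{-1/2}$ and $P(\delta\zeta)^2\lesssim|t|^2h^\gamma$.*

*Proof.* On a slightly larger ball, the functions $1\pm y$ are nonnegative with two bounded derivatives in $t$. Taylor's formula for a short step against the gradient gives the inequality of Glaeser (1963), $|\nabla y|^2\lesssim1-|y|$. As functions of $(t,y)$, the three functions in (i) have bounded partial derivatives up to order two, except that the second $y$-derivative is $O\{(1-|y|)^{\gamma-1}\}$. The chain rule multiplies this derivative by $|\nabla y|^2$, which proves (i).

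For functions of $(t,y)$, put $[v]=|v|+|\partial_tv|+d|\partial_yv|$. This is submultiplicative, and $|\nabla v|\lesssim d^{-1/2}[v]$. Let $b=h/R_t$ and $\bar g=K_b*g=R_tE\hat f$. We claim that
$$
\begin{gathered}
\bar g\asymp[\bar g]\asymp d^\gamma,\qquad[\bar m-m]\lesssim h^2/d,\\
\sup[\mathcal Sv]\lesssim\sup[v]\ \text{ for all }v,\qquad[\mathcal Sv-v]\lesssim h/d\ \text{ for }v=\phi,\,m\phi.
\end{gathered}\tag{S3}
$$

Near the edge, where $1-|y|\le4b$, we have $d\asymp h$. On the window $|\tilde y-y|\le b$,
$$
[K_b(\tilde y-\cdot)]\lesssim1/h,\qquad g(\tilde y)+|\partial_tg(\tilde y)|\lesssim h^\gamma,\qquad[m(\tilde y)-m]\lesssim h.
$$
Also $\bar g\gtrsim\int_0^1K(u)(bu)^\gamma du$. Differentiating under the integral gives the first line of (S3) there.

Where $1-|y|\ge2b$, put $\Pi_u=g(y+bu)/g(y)$ for $|u|\le1$. Since $[\partial_y\log g]\lesssim1/d$, we have $\Pi_u\asymp1$ and $[\Pi_u-1]\lesssim h/d$. The same bounds hold for $\bar g/g=\int K(u)\Pi_u\,du$ and for its reciprocal. Moreover,
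$$
\bar m-m=\frac g{\bar g}\int K(u)\{m(y+bu)-m(y)\}\Pi_u\,du.
$$
The difference in braces is $bu\,\partial_ym+O(h^2)$ in the sense of $[\cdot]$. As $\int uK=0$, the first line of (S3) follows here too.

For the second line, use $\mathcal Sv=K_b*(vg/\bar g)$. Near the edge, let the $y$-derivative fall on the kernel. This gives the third bound, and hence the fourth because $h/d\asymp1$. Where $1-|y|\ge4b$, write $\mathcal Sv=\int K(u)(vg/\bar g)(y+bu)\,du$ and use $[g/\bar g-1]\lesssim h/d$. For $v=\phi$ or $m\phi$, we also have $[\partial_yv]\lesssim1$ on the window, so $[v(\cdot+bu)-v]\lesssim h$. This proves (S3).

Part (ii) and the first bound in (iii) are now immediate. The second bound in (iii) follows by differentiating $\int(\bar m-m)\phi g\,dy$ at fixed $y$, since $\int d^{\gamma-1}dy\lesssim1$. Direct differentiation gives $[\mathcal R(\bar m-m)]\lesssim h$, so each $\zeta$ in (iv) has $[\zeta]\lesssim h/d$. Thus $|\nabla\zeta|\lesssim hd^{-3/2}\le h^{-1/2}$ and $P|\nabla\zeta|^2\lesssim h^2\int d^{\gamma-3}dy\lesssim h^\gamma$. Integrate from $0$ to $t$. ∎

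We track values and increments with a single norm. Fix $t$, put $r=|t|+n^{-1/2}$, and set
$$
\|v\|=\max(|v_t|,|v_0|)+(h/r)|\delta v|.
$$
It is submultiplicative and $\|1\|=1$, so products, and reciprocals near $1$, can be estimated as for numbers. Each $v\in\{1,D,\phi,\bar m,\bar m\phi\}$ has bounded norm. Let $\mathcal G$ consist of the kernels
$$
k(x,z)v(z),\qquad k(z,x)v(z),\qquad\sigma(x,z)v(z)
$$
for these $v$, together with $\|k(z,x)\|$, $\|\sigma(x,z)\|$ and $j(x,z)=k(x,z)\{m(z)-m(x)\}/h$. Let $B_x$ be the slab $\{z:|\beta^\top(z-x)|\le n^{-2}\}$.

**Lemma S3.** *Let $\mathcal K$ be the convex set of laws $\mu$ such that, for all $x$ and all $\kappa\in\mathcal G$,*
$$
\Big\|\int\kappa(x,z)\,d(\mu-P)(z)\Big\|\le c\eta,\qquad\mu(B_x)\le c\ell^2.
$$
*For a large enough constant $c$, it is likely that $P_n,Q\in\mathcal K$.*

*Proof.* Every $\kappa\in\mathcal G$ satisfies
$$
\|\kappa\|\lesssim H,\qquad\int\|\kappa(x,z)\|\,dP(z)\lesssim1.\tag{S4}
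$$
For $k$, in either order of its arguments, integrate Lemma S2(ii) along the segment from $0$ to $t$. The kernel $j$ obeys the same bound as $k$ in that lemma. For $\sigma$, use $h/r\le h\sqrt n\lesssim H$, and note that $\delta\sigma\ne0$ forces $|\beta^{*\top}(x-z)|\lesssim|t|$, an event of probability $O(r)$.

For fixed $x$, Bernstein's inequality gives deviations $O(\ell\sqrt H+\ell^2H)=O(\eta)$. It also gives empirical mass $O(\ell^2)$ to slabs of width $O(n^{-2})$ normal to $\beta$ or $\beta^*$. Take a union bound over a sufficiently fine grid of polynomially many $x$. The kernels built from $k$ are Lipschitz in $x$ with constants polynomial in $n$. Those built from $\sigma$ change between $x$ and its grid neighbor only on such slabs, at a cost $O(H\ell^2)=O(\eta^2)$. The bounds thus extend to all $x$. ∎

### S3 Proof of Theorem 4.1(b) and (d)

We show that each of the three statistics satisfies, uniformly in $t$,
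$$
\delta U=\delta C+(Q-P)\delta\tilde\varrho+(P_n-P)\delta(\mathcal W\phi)+o_p(r^2).\tag{S5}
$$
Since $r/\sqrt n\le r^2$, errors of order $o(r/\sqrt n)$ are negligible. In Steps 1–3, $t$ lies on a grid of mesh $n^{-3}$ containing $0$. The grid has $O(n^{3p-3})$ points, so likely events hold at all of them with probability tending to one.

**Step 1: linearization.** Consider an imputed statistic. With $0/0=0$, put
$$
e_\mu(x)=\int k(x,z)\,d\mu(z),\quad m_\mu(x)=\frac{\int k(x,z)D(z)\,d\mu(z)}{e_\mu(x)},\quad T(\mu,\tau)=\int m_\mu\phi_\tau\,d\tau.
$$
On $\mathcal K^2$,
$$
\|e_\mu-1\|+\|m_\mu-\bar m\|+\|\phi_\tau-\phi\|\lesssim\eta.\tag{S6}
$$
When $P_n,Q\in\mathcal K$, we therefore have $\hat f\gtrsim h^\gamma$. By (S2) trimming is inactive, and $P_n(D\omega)=T(P_n,Q)$. The derivatives of $T$ are
$$
\begin{aligned}
I_1(z)&=\int k(x,z)\{D(z)-m_\mu(x)\}\frac{\phi_\tau(x)}{e_\mu(x)}\,d\tau(x),\\
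I_2(z)&=\int\{m_\mu(z)-m_\mu(x)\}\sigma(z,x)\,d\tau(x).
\end{aligned}
$$
Replace $(e_\mu,m_\mu,\phi_\tau)$ by $(1,\bar m,\phi)$. This costs $O(\eta)$ in norm by (S6), because $\|k\|$ and $\|\sigma\|$ have bounded $\tau$-integrals. Then replace $\tau$ by $P$, which costs $O(\eta)$ by the definition of $\mathcal K$. The same two replacements apply to $\omega$. With $I_1^0=D\mathcal S\phi-\mathcal S(\bar m\phi)$ and $I_2^0=\mathcal R\bar m$, we get
$$
\|I_1-I_1^0\|+\|I_2-I_2^0\|+\|\omega-\mathcal S\phi\|\lesssim\eta.\tag{S7}
$$

Apply Lemma S1 to the bounded functional $G=\delta(T-\mu I_1^0-\tau I_2^0)$. Its derivatives are $O(\eta r/h)$, and $\eta r\ell/h=o(r/\sqrt n)$ by (S2). Hence it is likely that
$$
\delta T-E\delta T=(P_n-P)\delta I_1^0+(Q-P)\delta I_2^0+o(r/\sqrt n).
$$
By Lemma S2(iv) and Bernstein's inequality, we may replace $I_1^0$ by $(D-m)\phi$ and $I_2^0$ by $\tilde\varrho$. The error is $O\{r(\ell h^{\gamma/2}+\ell^2h^{-1/2})\}=o(r/\sqrt n)$.

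For the labeled statistic, use $T(\tau)=\int D\phi_\tau\,d\tau$. Its derivative is $I_2$ with $D$ in place of $m_\mu$, which is within $O(\eta)$ of $\varrho$ in norm. Lemma S1 gives the linear term $(P_n-P)\delta\varrho$. By (1), this is the same linear term as above with $Q=P_n$.

**Step 2: the mean.** For the labeled statistic, $ET=(1-1/n)C$. For an imputed statistic, condition on all the indices, separately at $t$ and at $0$. This replaces each $D(X_i)$ by $m(X_i)$ without changing $ET$. When $P_n,Q\in\mathcal K$, the resulting statistic is
$$
Q(m\phi_Q)+h\,Q(\phi_QJ/e_{P_n}),\qquad J(x)=\int j(x,z)\,dP_n(z).
$$
The first term has mean $(1-1/M)C$. Put $J_0=(\bar m-m)/h$, so that $\|J_0\|\lesssim1$ by (S4) and $\|J-J_0\|\lesssim\eta$. In norm,
$$
\phi_QJ/e_{P_n}=\phi J_0+\Lambda+O(\eta^2),\qquad\Lambda=J_0(\phi_Q-\phi)+\phi(J-J_0)-\phi J_0(e_{P_n}-1).
$$
Given $X_l$, each average in $\Lambda(X_l)$ is centered apart from the term of subject $l$ itself. By (S4), $\|E\Lambda(X_l)\|\lesssim H/n\le\eta^2$. The event that $P_n$ or $Q$ lies outside $\mathcal K$ contributes $O(n^{1-3p})$ to these expectations. By Lemma S2(iii) and (S2),
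$$
E\delta T=\delta C+O\{r(M^{-1}+h^2+\eta^2)\}=\delta C+o(r/\sqrt n).
$$

**Step 3: the outcomes.** Let $v=\delta(\omega-\phi)/r$. By (S7), Lemma S2(iv) and Bernstein's inequality, it is likely that
$$
\sup|v|\lesssim h^{-1/2},\qquad P_nv^2\lesssim\eta^2/h^2+h^\gamma+\ell^2/h=o(1/\log n).
$$
For the labeled statistic, the same bounds follow from (S6).

With probability tending to one, $\max_i|\varepsilon_i|\le n^{1/4}$. Truncation at this level shifts conditional means by $O(n^{-3/4})$. Given the covariates, Bernstein's inequality therefore yields, over the whole grid,
$$
|P_n(\varepsilon v)|\lesssim\ell(P_nv^2)^{1/2}+\ell^2n^{1/4}h^{-1/2}+n^{-3/4}=o(n^{-1/2}).
$$
Thus $P_n(\varepsilon\,\delta\omega)=(P_n-P)(\varepsilon\,\delta\phi)+o_p(r^2)$.

To remove $\hat\theta$, write $\delta\omega=t^\top\nabla\phi_0+rv+O(|t|^2)$. Since $P_n(\hat\psi-\psi)^2=O_p(1/n)$, the last two terms contribute $o_p(r^2)$ to $P_n\{(\hat\psi-\psi)\delta\omega\}$. For the first term, Condition 8 and dominated convergence give
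$$
P_n\{(\hat\psi-\psi)\nabla\phi_0\}=P_n\{\nabla\phi_0\,(\partial_\theta\psi)^\top\}(\hat\theta-\theta^*)+o_p(n^{-1/2}).
$$
This is $o_p(n^{-1/2})$, because $E(\partial_\theta\psi\mid X)=0$.

Now insert $\hat\psi=D+\varepsilon+(\hat\psi-\psi)$ in (2). Removing the factor $1-M^{-1}$ costs $O_p(r/n)$, and (S5) follows on the grid.

**Step 4: leaving the grid.** At each grid point, apply Lemma S1 to $G(\tau)=\int\tau(B_x)\,d\tau(x)$. Its derivative $2\tau(B_z)$ is $O(\ell^2)$ on $\mathcal K$. The diagonal contributes exactly $1/M$ to $G(Q)$, and the rest has mean $O(n^{-2})$. So only a fraction $O(\ell^3)$ of the pairs $i\ne j$ have $X_j\in B_{X_i}$. Only these pairs can change order when $t$ moves by $O(n^{-3})$.

The values $\hat\psi_i$ and $\hat m$ are uniformly $O_p(n^{1/4})$. Moreover, $\hat m$ is Lipschitz in $t$ with constant $O_p\{n^{1/4}/(h^2w_n)\}=O_p(n^{7/6})$. Hence $U$ changes by $O_p(n^{1/4}\ell^3+n^{-11/6})=o_p(1/n)$. The leading terms on the right of (S5) change by $O_p(n^{-3})$. This proves (S5) for all $t$.

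**Step 5: maximization.** By (1) and Lemma S2(i), $\delta C=\frac12t^\top Vt+o(|t|^2)$ and $E\tilde A_k=Eq_k=0$. The Hessians of $\tilde\varrho$ and $\mathcal W\phi$ are continuous in $t$ and dominated, so they obey a uniform law of large numbers. By (S5), the increment of either criterion is
$$
\tfrac12t^\top Vt+t^\top\xi_n+o_p(|t|^2+1/n)
$$
uniformly on shrinking neighborhoods of $0$, where
$$
\xi_n=\frac1n\sum_{k\in\mathcal L}(q_k+\lambda\tilde A_k)+\frac{1-\lambda}N\sum_{k\in\mathcal U}\tilde A_k.
$$
For the pool criterion, $\lambda$ is replaced by $n/(n+N)$.

Let $\hat t$ be the coordinate of the estimator, which tends to zero by Section S1. Let $t_n=-V^{-1}\xi_n=O_p(n^{-1/2})$. Comparing the criterion at these two points gives
$$
-\tfrac12(\hat t-t_n)^\top V(\hat t-t_n)\le o_p(|\hat t-t_n|^2+1/n).
$$
Thus $\hat t=t_n+o_p(n^{-1/2})$. By the central limit theorem, $\sqrt n\,\xi_n$ is asymptotically normal with covariance
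$$
\operatorname{Var}(q+\lambda\tilde A)+(1-\lambda)^2\rho^2\tilde\Delta=\tilde\Omega_\lambda.
$$
At $\lambda=\rho^2/(1+\rho^2)$ this equals $\tilde\Omega_{pl}$. ∎

### S4 Proof of Proposition 5.1

Write $\beta=(\cos t,\sin t)^\top$ and $s=\beta^\top x$. Every index $S=\beta^\top X$ has density $f(s)\propto(1-s^2)^\gamma$ with $\gamma=1/10$. Here $D(x)=x^{(1)}$, $m=s\cos t$ and $C=E(S\phi)\cos t$, where $E(S\phi)>0$. Thus $\beta^*=(1,0)^\top$ and $C''(0)<0$.

We have $nh^4=n^{-1/5}$, $nh^{3+\gamma}=n^{7/100}$ and $c_n^2/w_n^2\asymp n^{-17/30}\log n$. Also $P\{f(S)\le2w_n\}\asymp w_n^{11}=n^{-11/15}$. Conditions 1–5, 8 and 9 follow.

For Condition 6, note that
$$
\varrho=x^{(1)}\phi-\cos t\;E\{S\operatorname{sgn}(s-S)\},\qquad|\partial_ts|^2\le1-s^2.
$$
The first two $t$-derivatives of $\varrho$, $m$ and $\phi$ are therefore bounded. The third derivative of $\varrho$ is $O\{(1-|x|^2)^{\gamma-1/2}\}$. This is integrable against the density of $X$, because $2\gamma-1>-1$. So Condition 6 holds.

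Finally, $\varepsilon=(2A-1)(X^{(1)}+2e)$, $\nabla\phi_0=2f(X^{(1)})X^{(2)}$ and $\tilde A=X^{(2)}\phi_0$. Hence $\Xi>0$ and $\tilde\Delta>0$. Theorem 4.1 applies, and comparison of (4) with (5) completes the proof. ∎

## References

Cavanagh, C. and Sherman, R. P. (1998). Rank estimators for monotonic index models. *J. Econometrics* 84, 351–381.

Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. *Ann. Statist.* 46, 1541–1572.

Combes, R. (2015). An extension of McDiarmid's inequality. arXiv:1511.05240.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8, 231–239.

Fan, C., Lu, W., Song, R. and Zhou, Y. (2017). Concordance-assisted learning for estimating optimal individualized treatment regimes. *J. R. Stat. Soc. B* 79, 1565–1582.

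Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 203–210.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics* 35, 303–316.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 837–842.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

Peng, M., Zhou, Y. and Lu, W. (2026). Semi-supervised concordance learning for optimal individual treatment regimes. arXiv:2608.13945.

Pollard, D. (1984). *Convergence of Stochastic Processes*. Springer.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* 61, 123–137.

Sherman, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Ann. Statist.* 22, 439–459.

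Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.* 8, 240–246.

von Mises, R. (1947). On the asymptotic distribution of differentiable statistical functions. *Ann. Math. Statist.* 18, 309–348.

Xu, H. and Tan, T. (2026). Grouped semi-supervised estimation of two-sample functionals via single-index conditional imputation. arXiv:2609.25789.
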